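# Cities on the Move: The Cost of Relocating Residents in Urban Neighbourhood Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a small investment raises a city's equilibrium welfare, has anybody moved? We ask this in the game of Gairing, Vetta and Zhao, where a non-atomic population chooses among neighbourhoods with concave utilities and a planner pays for the area between the old and new utility functions. We allow any continuous non-negative new utilities. If welfare is measured by the new utilities, then in every instance any target can be met at arbitrarily small cost, so their quadratic lower bound does not hold as stated. We therefore measure welfare by the original utilities, so that only relocation counts. For $\epsilon<\frac12$, the worst-case cost of ensuring an $\epsilon$ fraction of the optimum $\mathtt{opt}$ at every equilibrium is exactly
$$\big(\epsilon+(1-\epsilon)\ln(1-\epsilon)\big)\cdot\mathtt{opt}\ \approx\ \tfrac12\epsilon^2\cdot\mathtt{opt}.$$
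For $\frac12\le\epsilon<1$ this formula is correct to within a factor of two. These bounds require that some utilities be lowered. If utilities can only be raised, the cost can be an arbitrarily large multiple of $\mathtt{opt}$.

## 1 Introduction

Where does the return on an urban investment come from? A project may benefit the people who already live beside it. It may also persuade people to move, filling an empty district or relieving a crowded one. Only the second effect repairs the inefficiency caused by selfish location choices.

Gairing, Vetta and Zhao [5] studied such returns in a version of Schelling's bounded neighbourhood model [13]. They proved that an investment of $0.81\epsilon^2\cdot\mathtt{opt}$ ensures welfare $\epsilon\cdot\mathtt{opt}$ at every equilibrium. Their motivation is the movement of residents, but their measure of welfare includes both effects. This paper separates them, and asks: *is the cost still quadratic if we count only the welfare created by moving people?*

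We find that it is, provided the planner can make crowded neighbourhoods less attractive as well as making sparse ones more attractive. Investment alone can cost far more than the entire optimal welfare. The separation also turns out to be necessary. When both effects are counted, every welfare target can be met almost for free.

Section 2 gives the model and our results, Section 3 reviews earlier work, and Section 4 works through an example. Section 5 proves the main upper bound and Section 6 the matching lower bound. Section 7 treats investment alone, and Section 8 treats the welfare measure of [5].

## 2 A Game Theoretic Model of Relocation

We use the model of [5]. There are $n$ neighbourhoods. Neighbourhood $i$ has a capacity $u_i>0$ and a continuous, concave utility function $f_i:[0,u_i]\to[0,\infty)$. The population is non-atomic, with mass $0<N\le\sum_i u_i$. A *state* is a vector $\mathbf x$ with $0\le x_i\le u_i$ and $\sum_i x_i=N$. Set
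$$\mathtt{wel}(\mathbf x)=\sum_i x_if_i(x_i),\qquad \mathtt{opt}=\max_{\mathbf x}\mathtt{wel}(\mathbf x),\qquad H=\max_i\max_x f_i(x).$$
We assume $\mathtt{opt}>0$. Our upper bounds do not need the further assumption $\max_i u_i\le N$ made in [5], and our lower bound instances satisfy it.

An *intervention* $g$ replaces each $f_i$ by a continuous function $g_i:[0,u_i]\to[0,\infty)$. As in [5], $g_i$ need not be concave, and the cost is
$$\sum_i\int_0^{u_i}|g_i(x)-f_i(x)|\,dx .$$
An intervention is an *investment* if $g_i\ge f_i$ for all $i$.

### 2.1 Nash Equilibria

A state is an *equilibrium* of $g$ if $g_i(x_i)\ge g_j(x_j)$ whenever $x_i>0$ and $x_j<u_j$. Its *level* is $\lambda=\min\{g_i(x_i):x_i>0\}$. Thus
$$x_i>0\ \Rightarrow\ g_i(x_i)\ge\lambda,\qquad\qquad x_i<u_i\ \Rightarrow\ g_i(x_i)\le\lambda. \tag{1}$$
Any state maximising the potential $\sum_i\int_0^{x_i}g_i$ is an equilibrium [2], because a small profitable move would increase the potential. In particular, equilibria exist.

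### 2.2 Gross and Net Welfare

The guarantee in [5] concerns the *gross welfare* $\sum_i x_ig_i(x_i)$. We call $\mathtt{wel}(\mathbf x)$ the *net welfare*. It changes only when people move. If $g_i-f_i$ is a schedule of subsidies and tolls, net welfare is the usual objective, in which transfers are not counted.

The two can be far apart. Take the instance of [5, Section 6], with $u_1=u_2=N=1$, $f_1(x)=1-x$ and $f_2=0$. Here $\mathtt{opt}=\frac14$, but at equilibrium everyone lives in the first neighbourhood and has utility zero. The investment used in [5] is $g_1=\max\{f_1,\epsilon/4\}$. It raises gross welfare to $\epsilon\cdot\mathtt{opt}$. However, the equilibrium is unchanged, and net welfare is still zero.

Let $C(\epsilon)$ be the infimum cost of an intervention all of whose equilibria have net welfare at least $\epsilon\cdot\mathtt{opt}$. Let $C^+(\epsilon)$ be the same infimum over investments.

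### 2.3 Our Results

For $0\le\epsilon<1$ define
$$\psi(\epsilon)=\int_0^\epsilon\frac{\epsilon-x}{1-x}\,dx=\epsilon+(1-\epsilon)\ln(1-\epsilon)=\frac{\epsilon^2}{2}+\frac{\epsilon^3}{6}+\frac{\epsilon^4}{12}+\cdots.$$
This function is convex, with $\psi'(\epsilon)=-\ln(1-\epsilon)$. It is at most $\epsilon^2$, and at most $0.62\epsilon^2$ when $\epsilon<\frac12$.

**Theorem 1.** *In every instance, $C(\epsilon)\le\psi(\epsilon)\cdot\mathtt{opt}$ for $0<\epsilon<\frac12$, and $C(\epsilon)\le2\psi(\epsilon)\cdot\mathtt{opt}$ for $\frac12\le\epsilon<1$.*

For example, a tenth of the optimum can be secured through relocation alone for $0.0052\cdot\mathtt{opt}$. The bound in [5] for the same amount of gross welfare is $0.0081\cdot\mathtt{opt}$. The function $\psi$ cannot be improved.

**Theorem 2.** *For all $\epsilon\in(0,1)$ and $\eta>0$, there is an instance with two neighbourhoods in which $C(\epsilon)\ge(\psi(\epsilon)-\eta)\cdot\mathtt{opt}$.*

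Theorem 1 raises some utilities and lowers others, and both are needed. Lowering alone can fail at any price. If $u_1=u_2=N=1$, $f_1(x)=x$ and $f_2=0$, then $(0,1)$ remains an equilibrium whenever $0\le g\le f$. Raising alone always works, but its worst-case cost is linear in $\epsilon$ and is not bounded in terms of $\mathtt{opt}$.

**Theorem 3.** *For every $\epsilon\in(0,1)$, the supremum of $C^+(\epsilon)/(NH)$ over all instances is exactly $\epsilon$, and the supremum of $C^+(\epsilon)/\mathtt{opt}$ is infinite.*

Finally, we return to gross welfare.

**Theorem 4.** *In every instance, for all $T\ge H$ and $\eta>0$, there is an investment $g\le T$ of cost less than $\eta$ such that every resident has utility $T$ in every equilibrium.*

Already for $T=H$, the gross welfare is $NH\ge\mathtt{opt}$. Gairing, Vetta and Zhao ask for the best constant in their theorem, which they place between $\frac18$ and $0.81$. In the model as they define it, the answer is $0$. Their lower bound [5, Theorem 2] therefore needs an additional restriction on the shape of $g$. Their upper bound is unaffected.

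## 3 Background and Related Literature

The bounded neighbourhood model is due to Schelling [13], and its single-population form to Grauwin et al. [6]. The closest work to ours is [5], which introduced the area cost for this game. We borrow two ideas from it. The first is that concavity makes it cheap to alter a utility function where its value is small. The second is to treat only the best neighbourhoods, chosen greedily. To our knowledge, the area cost of net welfare has not been studied before.

There is a large literature on improving welfare net of transfers. Sandholm showed that Pigouvian prices make the optimum globally stable when aggregate payoffs are concave [11], and also studied their long-run effect under logit choice [12]. Grauwin, Goffette-Nagot and Jensen [7] analysed such taxes in Schelling's model. In our game $\mathtt{wel}$ need not be concave, and Pigouvian prices can then leave bad equilibria. Babaioff, Mundel and Nisan [1] quantified this failure when demand is unknown, and Sturm [14] designed subsidies that prevent coordination failure. Jalota and Tsao [8] obtained unique near-optimal equilibria through cross-subsidies in a transit model. These papers do not minimise the area of the schedule.

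The way incentives are priced matters. Dybvig and Spatt [3] and Monderer and Tennenholtz [9] exploit promises that need not be paid at equilibrium, whereas the area cost charges for such promises. Ferguson, Brown and Marden [4] bound incentives by a multiple of the latency, and show that subsidies then do at least as well as tolls for homogeneous users. Under the area cost, neither instrument is adequate alone.

Our neighbourhood-by-neighbourhood inequalities are smoothness inequalities in the spirit of Roughgarden [10]. We alter each utility function until such an inequality holds, and then bound the area used.

## 4 Case Study: Relieving a Crowded Centre

Consider a city with population $N=11$. Its centre has capacity $1$ and utility $f_1(x)=1-x$. There are also $1200$ suburbs, each with capacity $0.01$ and utility $0$. At equilibrium the centre is full and welfare is zero, while $\mathtt{opt}=\frac14$. Suppose we want net welfare $0.09$. This means $0.1\le x_1\le0.9$.

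A toll achieves this cheaply. Let $g_1$ follow $f_1$ until just before $0.9$, fall steeply to zero at $0.9$, and stay there. Give the suburbs a tiny constant utility to break ties. Every equilibrium then has $x_1$ just below $0.9$. The cost is arbitrarily close to $0.005$, so the gain is about eighteen times the cost.

Now suppose an investment achieves the target, and consider a state maximising its potential. This is an equilibrium, so $x_1\le0.9$. Moving all residents of one suburb into the centre would add at least $0.09$ per head to the centre's term in the potential. Hence each suburb must have received an area of at least $0.09$ per resident. The total cost exceeds $0.9$, which is ten times the gain.

Thus it is not enough to attract a few people out of the centre. Everyone else must also be dissuaded from taking their place.

## 5 Small Subsidies and Tolls Guarantee High Net Welfare

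**Theorem 1.** *In every instance, $C(\epsilon)\le\psi(\epsilon)\cdot\mathtt{opt}$ for $0<\epsilon<\frac12$, and $C(\epsilon)\le2\psi(\epsilon)\cdot\mathtt{opt}$ for $\frac12\le\epsilon<1$.*

We may assume that every $f_i$ is strictly positive. To see this, apply the positive case to the utilities $f_i+\eta$, with a target $\epsilon'>\epsilon$ in the same range. For small $\eta$, every resulting equilibrium has original welfare at least $\epsilon'(\mathtt{opt}+\eta N)-\eta N\ge\epsilon\cdot\mathtt{opt}$. Measuring the cost from $f$ adds at most $\eta\sum_iu_i$. Now let $\eta\to0$ and then $\epsilon'\to\epsilon$.

Fix an optimal state $\mathbf a$ and put $r_i=f_i(a_i)$. Number the neighbourhoods so that those with $a_i>0$ are $1,\dots,m$, with $r_1\ge\dots\ge r_m$.

At an equilibrium $\mathbf x$ of level $\lambda$, define the *surplus* of neighbourhood $i$ to be $s_i=x_i(f_i(x_i)-\lambda)$. Using (1), we have
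$$\mathtt{wel}(\mathbf x)=N\lambda+\sum_i s_i,\qquad\text{and}\qquad s_i\ge0\ \text{ if }x_i=0\text{ or }g_i(x_i)\le f_i(x_i). \tag{2}$$

Section 5.1 explains how to bound the surplus of one neighbourhood from below. Section 5.2 explains where to do so.

### 5.1 How: Lifting and Cutting a Neighbourhood

Fix $i\le m$ and drop the subscript. For $\theta\in(0,1)$ put
$$t=\theta r,\qquad \Lambda=2-2\sqrt{1-\theta}.$$
Then $\theta<\Lambda<2\theta$ and $\Lambda^2=4(\Lambda-\theta)$.

Our first operation, the *lift*, raises the utility at populations below $a$. It is cheaper if other neighbourhoods can cover part of a shortfall in surplus. To express this, call $E:[t,\infty)\to[0,\infty)$ an *allowance* if it is non-increasing, $a$-Lipschitz, and zero on $[\Lambda r,\infty)$.

**Lemma 1.** *Let $E$ be an allowance, with $E\equiv0$ if $\theta\ge\frac12$. There is a continuous function $g$ on $[0,a]$ with $g(a)=f(a)$ such that:*

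*(a) $\max\{f,t\}\le g\le\max\{f,\Lambda r\}$, and if $E\equiv0$ then $g-f\le t$.*

*(b) $x(f(x)-\lambda)\ge a(t-\lambda)-E(\lambda)$ whenever $x\in[0,a]$ and $\lambda\ge g(x)$.*

*(c) $\int_0^a(g-f)\le\psi(\theta)\,ar-\frac2r\int_t^{\Lambda r}E$.*

*Proof.* Replacing $f(x)$ by $f(ax)/r$ and $E(\lambda)$ by $E(r\lambda)/(ar)$, we may assume $a=r=1$. By concavity, $f(x)\ge x$ on $[0,1]$. For $x\in[0,\theta]$ and $\lambda\ge\theta$ define
$$P(x,\lambda)=x^2+\lambda(1-x)+\tfrac12E(\lambda),\qquad G(x)=\min\{\lambda\ge\theta:P(x,\lambda)\ge\theta\}.$$
The function $P$ increases in $\lambda$ at rate at least $1-\theta$ if $E\equiv0$, and at least $\frac12-\theta>0$ otherwise. So $G$ is well defined and continuous. We have $G(\theta)=\theta$. Also $G\le\Lambda$, because $x^2+\Lambda(1-x)-\theta=(x-\Lambda/2)^2$.

Let $g=\max\{f,G\}$ on $[0,\theta]$ and $g=f$ on $[\theta,1]$. Then $g$ is continuous, and $g(x)-f(x)\le G(x)-x$ on $[0,\theta]$. If $E\equiv0$, then
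$$G(x)-x=\frac{\theta-x}{1-x}\le\theta. \tag{3}$$
This proves (a).

Part (b) says that $xf(x)+\lambda(1-x)+E(\lambda)\ge\theta$. For $x\le\theta$, the left side is at least $P(x,\lambda)\ge\theta$. For $x\ge\theta$, it is at least $f(x)\ge\theta$.

For (c), we integrate over levels:
$$\int_0^1(g-f)\le\int_0^\theta(G(x)-x)\,dx=\frac{\theta^2}2+\int_\theta^\Lambda\big|\{x:G(x)>\lambda\}\big|\,d\lambda. \tag{4}$$
Here $G(x)>\lambda$ if and only if $x^2-\lambda x+\lambda-\theta+\frac12E(\lambda)<0$. This quadratic has discriminant $\ell(\lambda)^2-2E(\lambda)$, where
$$\ell(\lambda)=\sqrt{\lambda^2-4\lambda+4\theta}=\sqrt{(\Lambda-\lambda)(4-\Lambda-\lambda)}.$$

Suppose first that $E\equiv0$. The quadratic is non-negative at $0$ and at $\theta$, and its vertex lies between them. So both roots lie in $[0,\theta]$, and the set in (4) has length exactly $\ell(\lambda)$. By (3),
$$\frac{\theta^2}2+\int_\theta^\Lambda\ell=\psi(\theta), \tag{5}$$
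which proves (c) in this case.

Otherwise $\theta<\frac12$, so $\Lambda<1$. For $\lambda\in[\theta,\Lambda)$ we then have $\ell(\lambda)^2\ge2(\Lambda-\lambda)\ge2E(\lambda)$ and $0<\ell(\lambda)\le\ell(\theta)=\theta<\frac12$. Hence the set in (4) has length at most
$$\sqrt{\ell^2-2E}\le\ell-E/\ell\le\ell-2E.$$
Now (c) follows from (4) and (5). ∎

Our second operation, the *cut*, lowers the utility at large populations. Choose $z\in[a,u]$ with $f(z)>t$, and a floor $\beta\in[0,t)$. Writing $y_+=\max\{y,0\}$, set $g(z)=f(z)$ and
$$g(x)=\max\Big\{f(x)-\frac{z\,(t-f(x))_+}{x-z},\ \min\{f(x),\beta\}\Big\}\qquad\text{for }z<x\le u.$$
Then $0\le g\le f$, and $g=f$ wherever $f\ge t$. In particular $g=f$ near $z$, so $g$ is continuous.

**Lemma 2.** *The cut has the following properties.*

*(a) $x(f(x)-\lambda)\ge z(t-\lambda)$ whenever $x\in[z,u]$ and $\beta<\lambda\le g(x)$.*

*(b) If $z=a$, it costs at most $\psi(\theta)\,ar$.*

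*(c) If $\theta<\frac12$ and $z=\max\{x:f(x)\ge r/2\}$, it costs at most $(z-a)(t-\beta)^2/r$.*

*Proof.* Part (a) is clear for $x=z$. For $x>z$, the inequality $g(x)>\beta$ means that the first term attains the maximum. Thus
$$xf(x)-(x-z)\lambda\ \ge\ xf(x)-(x-z)g(x)\ =\ z\max\{f(x),t\}\ \ge\ zt.$$

For (b) and (c) we may assume $z<u$, since otherwise the cut is empty. In (b), put $y=(u-x)/(u-a)$. Concavity gives $f(x)\ge ry$, so the cost is at most
$$\int_a^u\frac{a\,(t-f(x))_+}{x-a}\,dx\le ar\int_0^\theta\frac{\theta-y}{1-y}\,dy=\psi(\theta)\,ar.$$

In (c) we have $f(z)=r/2$. By concavity, $f$ decreases beyond $z$ at rate at least $\mu=r/(2(z-a))$. The difference $f-g$ vanishes unless $f<t$, and is at most $(f-\beta)_+$. Its integral is therefore at most $(t-\beta)^2/(2\mu)$. ∎

Applying both operations to every neighbourhood used by $\mathbf a$ already gives a quadratic bound.

**Lemma 3.** *For every $\epsilon\in(0,1)$ we have $C(\epsilon)\le2\psi(\epsilon)\cdot\mathtt{opt}$.*

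*Proof.* Take $\theta=\epsilon$. Lift each $i\le m$ with $E\equiv0$, and cut it with $z=a_i$ and $\beta=0$. The cost is at most $2\psi(\epsilon)\sum_i a_ir_i=2\psi(\epsilon)\cdot\mathtt{opt}$.

Let $\mathbf x$ be an equilibrium. If $\mathbf x=\mathbf a$, we are done. Otherwise some $i$ has $x_i<a_i$, so $\lambda\ge g_i(x_i)>0$. By (1), Lemma 1(b) and Lemma 2(a), every $i\le m$ then has $s_i\ge a_i(\epsilon r_i-\lambda)$. Now (2) gives $\mathtt{wel}(\mathbf x)\ge\epsilon\cdot\mathtt{opt}$. ∎

### 5.2 Where: Making the Cuts Pay for Themselves

Now let $\epsilon<\frac12$. To remove the factor of two, we let the best neighbourhoods hold more people than they do at the optimum. The extra surplus permits smaller lifts, and the saving covers the cuts.

For $i\le m$ put
$$z_i=\max\{x:f_i(x)\ge r_i/2\},\qquad \delta_i=z_i-a_i\ge0.$$
Let $k$ be the least index with $z_1+\dots+z_k\ge N$. For a parameter $\theta\in(0,\epsilon]$, put $t_i=\theta r_i$ and $L=\Lambda r_k$. For $\lambda\ge t_k$ define
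$$S(\lambda)=\sum_{j<k}\delta_j(t_j-\lambda)_+,\qquad e(\lambda)=S(\lambda)+\sum_{k<i\le m}a_i(\lambda-t_i),$$
and let $\gamma=\min_{[t_k,L]}e$. Note that $e\ge S\ge0$.

The quantity $\theta\cdot\mathtt{opt}+\gamma$ is continuous in $\theta$. It tends to $0$ with $\theta$, and is at least $\epsilon\cdot\mathtt{opt}$ at $\theta=\epsilon$. So we can fix $\theta$ such that
$$\theta\cdot\mathtt{opt}+\gamma=\epsilon\cdot\mathtt{opt}. \tag{6}$$

By the choice of $k$, every slope of the piecewise linear function $e$ is at least
$$\sum_{k<i\le m}a_i-\sum_{j<k}\delta_j\ =\ N-a_k-\sum_{j<k}z_j\ >\ -a_k. \tag{7}$$
Define $E(\lambda)=\min_{[t_k,\lambda]}e-\gamma$ for $\lambda\in[t_k,L]$, and $E(\lambda)=0$ for $\lambda>L$. By (7), this is an allowance for neighbourhood $k$. Since $S$ is non-increasing and $S\le e$,
$$S\le\gamma+E\le e\qquad\text{on }[t_k,L]. \tag{8}$$

Fix $\beta\in[0,t_k)$. Our intervention is the following.

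1. Lift each $j<k$ with zero allowance, and cut it with $z=z_j$ and floor $\beta$.
2. Lift neighbourhood $k$ with allowance $E$.
3. Leave everything else unchanged.

**Lemma 4.** *Every equilibrium of this intervention has net welfare at least $\epsilon\cdot\mathtt{opt}$.*

*Proof.* Let $\mathbf x$ be an equilibrium of level $\lambda$. For $i\le k$ we have $g_i\ge t_i$ on $[0,z_i]$. This holds on $[0,a_i]$ by Lemma 1(a), and on $[a_i,z_i]$ because there $g_i=f_i\ge r_i/2$. By (1),
$$\lambda<t_i\ \Rightarrow\ x_i\ge z_i\qquad\text{for }i\le k. \tag{9}$$
If $\lambda<t_k$, then (9) and the choice of $k$ force $\mathbf x=(z_1,\dots,z_k,0,\dots,0)$. But that state has level at least $t_k$. Hence $\lambda\ge t_k>\beta$.

We claim that each $j<k$ satisfies
$$s_j\ge a_j(t_j-\lambda)+\delta_j(t_j-\lambda)_+ .$$
If $\lambda<t_j$, this follows from (9) and Lemma 2(a). If $\lambda\ge t_j$, it follows from Lemma 1(b) when $x_j<a_j$, and from (2) when $x_j\ge a_j$.

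Every $i>k$ has $s_i\ge0$. Summing these bounds in (2) gives
$$\mathtt{wel}(\mathbf x)\ge\theta\cdot\mathtt{opt}+\big[e(\lambda)+a_k(\lambda-t_k)+s_k\big].$$
By (6), it remains to show that the bracket is at least $\gamma$.

Suppose $\lambda\le L$. Then $s_k\ge a_k(t_k-\lambda)-E(\lambda)$, by Lemma 1(b) when $x_k<a_k$ and by (2) otherwise. The bracket is at least $e(\lambda)-E(\lambda)$, which is at least $\gamma$ by (8).

Suppose $\lambda>L$. If $x_k>0$ then $g_k(x_k)>L$, so $g_k(x_k)=f_k(x_k)$ by Lemma 1(a). Thus $s_k\ge0$ by (2). By (7), the bracket is at least $e(t_k)\ge\gamma$. ∎

**Lemma 5.** *As $\beta$ increases to $t_k$, the limiting cost of this intervention is at most $\psi(\epsilon)\cdot\mathtt{opt}$.*

*Proof.* By Lemma 1(c), the lifts cost at most
$$\psi(\theta)\cdot\mathtt{opt}-\frac2{r_k}\int_{t_k}^LE.$$
By Lemma 2(c), the limiting cost of the cuts is at most
$$
\begin{aligned}
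\sum_{j<k}\frac{\delta_j}{r_j}(t_j-t_k)^2
&=\sum_{j<k}\frac{\delta_j}{r_j}\Big(2\int_{t_k}^L(t_j-\lambda)_+\,d\lambda+(t_j-L)_+^2\Big)\\
&\le\frac2{r_k}\int_{t_k}^LS+\theta\,S(L)\\
&\le\frac2{r_k}\int_{t_k}^LE+2(\Lambda-\theta)\gamma+\theta\gamma.
\end{aligned}
$$
The first inequality uses $r_j\ge r_k$ and $(t_j-L)_+\le\theta r_j$. The second uses (8) and $E(L)=0$.

The integrals of $E$ cancel, leaving a total of at most $\psi(\theta)\cdot\mathtt{opt}+(2\Lambda-\theta)\gamma$. Now $2\Lambda-\theta\le\psi'(\theta)$. Indeed, both sides vanish at $\theta=0$, and
$$\frac{d}{d\theta}\big(\psi'(\theta)-2\Lambda+\theta\big)=\Big(\frac1{\sqrt{1-\theta}}-1\Big)^2\ge0.$$
By (6) and the convexity of $\psi$, the total is at most
$$\big(\psi(\theta)+\psi'(\theta)(\epsilon-\theta)\big)\cdot\mathtt{opt}\le\psi(\epsilon)\cdot\mathtt{opt}.\qquad∎$$

*Proof of Theorem 1.* Use Lemmas 4 and 5 when $\epsilon<\frac12$, and Lemma 3 otherwise. ∎

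## 6 A Matching Lower Bound

In the worst case, net welfare stays just below the target along a whole interval of states. The planner must then reverse the residents' preference at each of them.

**Theorem 2.** *For all $\epsilon\in(0,1)$ and $\eta>0$, there is an instance with two neighbourhoods in which $C(\epsilon)\ge(\psi(\epsilon)-\eta)\cdot\mathtt{opt}$.*

*Proof.* Choose $\alpha\in(0,\epsilon)$ with $\psi(\alpha)\ge\psi(\epsilon)-\eta$. Let $u_1=u_2=N=1$, let $f_1(x)=x$, and let
$$f_2(y)=\begin{cases}\dfrac{\alpha y}{1-\alpha}&\text{if }0\le y\le1-\alpha,\\[2ex] 2-y-\dfrac{1-\alpha}{y}&\text{if }1-\alpha\le y\le1.\end{cases}$$
The two pieces are concave, and agree in value and slope at $1-\alpha$. So $f_2$ is concave. It is non-negative because $f_2(0)=0$ and $f_2(1)=\alpha$.

The state $(x,1-x)$ has welfare exactly $\alpha$ when $x\le\alpha$. When $x\ge\alpha$, its welfare is $x^2+\alpha(1-x)^2/(1-\alpha)$, a convex function with end values $\alpha$ and $1$. Hence $\mathtt{opt}=1$, and a successful intervention has no equilibrium with $x\le\alpha$.

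For such an intervention, put $D(x)=g_1(x)-g_2(1-x)$. Then $D(0)>0$, since otherwise $(0,1)$ is an equilibrium. Likewise $D$ has no zero in $(0,\alpha]$. By continuity, $D>0$ on $[0,\alpha]$. On this interval, therefore,
$$|g_1(x)-f_1(x)|+|g_2(1-x)-f_2(1-x)|\ \ge\ f_2(1-x)-f_1(x)\ =\ \frac{\alpha-x}{1-x}.$$
Integrating shows that the cost is at least $\psi(\alpha)$. ∎

## 7 Investment Alone Is Expensive

**Theorem 3.** *For every $\epsilon\in(0,1)$, the supremum of $C^+(\epsilon)/(NH)$ over all instances is exactly $\epsilon$, and the supremum of $C^+(\epsilon)/\mathtt{opt}$ is infinite.*

*Proof.* We first show that $C^+(\epsilon)\le\epsilon NH$. The reduction in Section 5 preserves investments, so we may assume that all $f_i$ are positive. We keep the notation of that section.

Lift each $i\le m$ with $\theta=\epsilon$ and $E\equiv0$. Call the result $\tilde g_i$, extended by $f_i$ beyond $a_i$. For a small $\eta>0$, set
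$$g_i(x)=\max\Big\{\tilde g_i(x),\ \epsilon H\cdot\min\{1,(a_i-x)_+/\eta\}\Big\}.$$
Leave the other neighbourhoods unchanged. By Lemma 1(a), $0\le g_i-f_i\le\epsilon H$ on $[0,a_i]$, and $g_i=f_i$ elsewhere. So the cost is at most $\epsilon NH$.

Let $\mathbf x$ be an equilibrium. If $x_i>a_i-\eta$ for all $i$, then $\|\mathbf x-\mathbf a\|_1\le2n\eta$. For sufficiently small $\eta$, continuity then gives $\mathtt{wel}(\mathbf x)\ge\epsilon\cdot\mathtt{opt}$. Otherwise (1) gives $\lambda\ge\epsilon H$. In that case every $i\le m$ has $s_i\ge a_i(\epsilon r_i-\lambda)$, by Lemma 1(b) when $x_i<a_i$ and by (2) when $x_i\ge a_i$. Summing, we again obtain $\mathtt{wel}(\mathbf x)\ge\epsilon\cdot\mathtt{opt}$.

For the lower bounds we sharpen the case study. Fix $N>1$ and $\eta\in(0,\frac12)$. The centre has $u_1=1$ and $f_1(x)=\min\{1,(1-x)/\eta\}$. There are $\lceil N/v\rceil$ suburbs, each with capacity $v=\epsilon\eta^2$ and utility $0$. Then $H=1$ and $\mathtt{opt}=1-\eta$.

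Let $g$ be a successful investment, and let $\mathbf x$ maximise its potential. Since $\mathbf x$ is an equilibrium,
$$f_1(x_1)\ge x_1f_1(x_1)\ge\epsilon(1-\eta).$$
Thus $1-x_1\ge\epsilon\eta(1-\eta)\ge v$. As $f_1$ is $(1/\eta)$-Lipschitz, we also have $g_1\ge f_1\ge\epsilon(1-2\eta)$ on $[x_1,x_1+v]$.

Moving all residents of a suburb $j$ into the centre is feasible and cannot increase the potential. Hence
$$\int_0^{x_j}g_j\ \ge\ \int_{x_1}^{x_1+x_j}g_1\ \ge\ \epsilon(1-2\eta)\,x_j.$$
Summing over the suburbs gives $C^+(\epsilon)\ge\epsilon(1-2\eta)(N-1)$. Both lower bounds follow on letting $\eta\to0$ and $N\to\infty$. ∎

## 8 Gross Welfare Is Almost Free

In the instance of Section 2.2, replace $f_1$ by $\max\{1-x,\ 1-K(1-x)\}$ for a large $K$. This function is positive, so the only equilibrium is still $(1,0)$. Its gross welfare is now $1$, at a cost of at most $1/(2K)$.

In general such spikes create new equilibria, in which some neighbourhoods rest on the side of a spike and others rest between spikes. We eliminate these from the lowest level upwards. First replacing the utilities by step functions ensures that the process ends.

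**Theorem 4.** *In every instance, for all $T\ge H$ and $\eta>0$, there is an investment $g\le T$ of cost less than $\eta$ such that every resident has utility $T$ in every equilibrium.*

*Proof.* Divide each $[0,u_i]$ into finitely many closed intervals, called *steps*. Give each step $I$ of neighbourhood $i$ a height $c_I\ge\max_If_i$. By uniform continuity, we can make the total area between the heights and the utilities less than $\eta/2$. We can also make all heights, across all neighbourhoods, distinct.

Process the steps in increasing order of height. For each step $I$ we choose a non-empty set $V_I$, which is a finite union of closed intervals in the interior of $I$. Suppose $I$ belongs to neighbourhood $i$. For $j\ne i$, let $W_j$ consist of $u_j$ and the boundary points of the sets already chosen for neighbourhood $j$. The set
$$B_I=\Big\{N-\sum_{j\ne i}w_j\ :\ w_j\in W_j\Big\}$$
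is finite. So we can choose $V_I$ disjoint from $B_I$, with $|I\setminus V_I|$ as small as we like. We ensure that $T\sum_I|I\setminus V_I|<\eta/2$.

For $K>0$ define
$$g_i^K(x)=\min\Big\{T,\ \min_I\big(c_I+K\cdot\operatorname{dist}(x,V_I)\big)\Big\},$$
where $I$ ranges over the steps of neighbourhood $i$. For large $K$, the term belonging to $I$ exceeds $T$ outside the open interval spanned by $I$. Hence $f_i\le g_i^K\le T$ and $g_i^K(0)=g_i^K(u_i)=T$. As $K\to\infty$, the function $g_i^K$ tends to $\min\{T,c_I\}$ on each $V_I$, and to $T$ elsewhere. By dominated convergence, the cost is less than $\eta$ for large $K$.

It remains to show that, for large $K$, every equilibrium has level $T$. Suppose instead that, for arbitrarily large $K$, there is an equilibrium $\mathbf x^K$ of level $\lambda_K<T$. Let $A$ be the set of neighbourhoods that are not full. It is non-empty, because a full neighbourhood has utility $T$. No neighbourhood is empty, by (1). So each $j\in A$ has utility exactly $\lambda_K$, and has a step $I_j$ with
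$$c_{I_j}+K\cdot\operatorname{dist}(x_j^K,V_{I_j})=\lambda_K. \tag{10}$$

Pass to a subsequence on which $A$ and the steps $I_j$ are fixed and $\mathbf x^K$ converges to a state $\mathbf x$. By (10), $x_j\in V_{I_j}$ for every $j\in A$.

Let $i\in A$ have the highest of these steps. For any other $j\in A$ we have $c_{I_j}<c_{I_i}\le\lambda_K$, so $x_j^K\notin V_{I_j}$. Thus $x_j$ is a boundary point of $V_{I_j}$, a set chosen before $V_{I_i}$. For $j\notin A$ we have $x_j=u_j$. It follows that
$$x_i=N-\sum_{j\ne i}x_j\in B_{I_i},$$
which contradicts $x_i\in V_{I_i}$. ∎

This construction uses very steep functions and the exact value of $N$. It exposes a limitation of pairing the area cost with gross welfare, and is not a practical policy. No such device can evade the lower bounds of Theorems 2 and 3, which place no restriction on slopes or heights.

## 9 Conclusion

Under the area cost, gross welfare can be obtained almost for free, whereas net welfare has a quadratic worst-case price. That price is exactly $\psi(\epsilon)\cdot\mathtt{opt}$ for $\epsilon<\frac12$, and attaining it requires lowering utilities as well as raising them.

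Two questions remain. First, for $\frac12\le\epsilon<1$ we have determined the price only to within a factor of two. Is it still $\psi(\epsilon)\cdot\mathtt{opt}$? Second, Theorem 1 gives no guarantee on gross welfare, which matters if toll revenue cannot be returned to residents. Can an intervention of cost $O(\epsilon^2)\cdot\mathtt{opt}$ always secure both kinds of welfare at once?
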